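\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,linesnumbered,noend]{algorithm2e}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\opt}{^{\star}}
\newcommand{\Opt}{\textnormal{\textsc{Opt}}}
\DeclareMathOperator{\ERM}{ERM}
\DeclareMathOperator{\EVaR}{EVaR}
\DeclareMathOperator{\CVaR}{CVaR}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\essinf}{ess\,inf}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Complexity Trichotomy for Risk-Averse Total-Reward MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Entropic value-at-risk (EVaR) is an attractive objective for Markov Decision Processes (MDPs) because it is coherent and has stationary optimal policies. Planning and Q-learning methods for EVaR nevertheless search a grid whose size is exponential in the number of digits of precision. We determine the complexity of optimizing the total reward under \emph{every} law-invariant coherent risk measure. In acyclic MDPs there are three cases. The expectation and the worst case take polynomial time. EVaR is NP-equivalent. Every other such risk measure is PSPACE-hard. EVaR is hard even when the only reward is a final payoff in $\{-1,0,1\}$, where conditional value-at-risk is easy. We also find the exact exponent for approximating EVaR: about $\delta^{-1/2}$ entropic subproblems give precision $\delta$, and no algorithm has a smaller exponent unless the Strong Exponential Time Hypothesis fails.
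\end{abstract}

\section{Introduction}

Risk-averse reinforcement learning (RL) replaces the expected return with a risk measure of the return. The usual requirements are that the measure be \emph{coherent} and that it depend only on the distribution of the return. Many measures qualify, including conditional value-at-risk (CVaR), spectral measures, expectiles, mean-semideviation, and entropic value-at-risk (EVaR). The choice among them is often made on computational grounds.

The expected total reward is maximized in polynomial time by dynamic programming, and the entropic risk measure (ERM) obeys a similar recursion~\cite{howard}. ERM is essentially the only law-invariant criterion that does~\cite{kupper,marthe23}, but it is not coherent. CVaR is optimized by adding the accumulated reward to the state~\cite{bauerle}. EVaR~\cite{ahmadi} appears to avoid both drawbacks. It is coherent, it reduces to a one-parameter family of ERM problems~\cite{hau}, and it has stationary optimal policies under the total reward criterion~\cite{su-mdp}. Su, Hau, Doko, Panaganti, and Petrik~\cite{su-rl} build a Q-learning algorithm on this reduction. For precision $\delta$, it learns on the order of $\delta^{-2}$ value functions. Marthe et al.~\cite{marthe25} instead enumerate all ERM-optimal policies, and they observe that there are few in their examples. These works leave open whether EVaR, or any coherent form of risk aversion short of the worst case, can be optimized in polynomial time.

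Lower bounds are known for several individual objectives. Mean-variance optimization is NP-hard~\cite{mannor}. Maximizing the probability of meeting a budget is PSPACE-complete in acyclic MDPs~\cite{haase}. In MDPs with cycles, the exact CVaR problem is as hard as the Positivity problem for linear recurrences~\cite{piribauer}. Each of these reductions is tailored to one formula and relies on policies that track the accumulated reward. We know of no earlier hardness result for EVaR and of no classification of the whole coherent class.

A classification faces three difficulties. First, EVaR needs no memory and is a maximum over a single parameter, so a hard problem must be encoded in the digits of that parameter. Second, a general coherent risk measure has no formula. It may be nonsmooth or uncomputable, and the reduction can use only finitely many facts about it. Third, a PSPACE-hardness proof must work for measures arbitrarily close to EVaR, although it cannot work for EVaR itself unless the polynomial hierarchy collapses.

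Our main result, Theorem~\ref{thm:main}, is the following classification.
\begin{center}
\begin{tabular}{ll}
\toprule
Law-invariant coherent risk measure & Optimal value in acyclic MDPs\\
\midrule
Expectation, worst case & polynomial time\\
$\EVaR_\alpha$ with $0<\alpha<1$ & NP-hard, and in $\mathrm{FP}^{\mathrm{NP}}$ for rational $\alpha$\\
Every other one & PSPACE-hard\\
\bottomrule
\end{tabular}
\end{center}
For EVaR we also reduce the number of ERM problems to about $\delta^{-1/2}$ and prove a matching conditional lower bound for all algorithms. Unconditionally, we show that exponentially many policies may be needed to optimize ERM at all risk levels.

Section~\ref{sec:prelim} defines the problem. Section~\ref{sec:evar} gives the algorithm and the lower bounds for EVaR. Section~\ref{sec:all} treats all coherent risk measures, and Section~\ref{sec:conclusion} discusses what remains open.

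\section{Preliminaries for Coherent Risk in Markov Decision Processes}\label{sec:prelim}

\paragraph{Notation}
Random variables carry a tilde. A \emph{law} is a probability measure on $\Real$ with bounded support. For a law $\nu$, we write $F_\nu$ for its distribution function, $q_\nu$ for its quantile function, and $\min\nu=q_\nu(0)$ for the least point of its support. The uniform law on an interval $J$ is $U_J$, and $*$ is convolution. Densities are identified with the measures they define.

\paragraph{Coherent risk measures}
A functional $\rho$ on the bounded random variables of a standard atomless probability space is \emph{coherent} if it is monotone, superadditive, and satisfies $\rho[b\tilde x+c]=b\rho[\tilde x]+c$ for $b\ge0$ and $c\in\Real$. Larger values are better. Throughout, $\rho$ is also \emph{law-invariant}, and we write $\rho(\nu)$ for its value at a law $\nu$. For $\beta>0$ and $\alpha\in(0,1)$, let $\ell:=\log(1/\alpha)$ and
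\begin{equation}\label{eq:evar}
\ERM_\beta[\tilde x]:=-\beta^{-1}\log\E e^{-\beta\tilde x},
\qquad
\EVaR_\alpha[\tilde x]:=\sup_{t>0}\;\ERM_{1/t}[\tilde x]-\ell t .
\end{equation}
We set $\EVaR_0:=\essinf$ and $\EVaR_1:=\E$. Every $\EVaR_\alpha$ is coherent~\cite{ahmadi}.

\paragraph{Risk-averse Markov Decision Processes}
An MDP $\mathcal M$ has finitely many states and actions, transition probabilities $p(s,a,s')$, rewards $r(s,a,s')$, an initial distribution, and an absorbing sink with zero reward. The \emph{return} is the undiscounted sum of the rewards. Policies may be randomized and history-dependent. We write $\rho\opt(\mathcal M)$ for the supremum over policies of $\rho$ applied to the return.

We consider \emph{acyclic} MDPs, in which no state other than the sink can be visited twice. Returns are then bounded, so every $\rho$ is defined on them. Acyclic MDPs are transient, and our lower bounds therefore hold in the setting of~\cite{su-mdp,su-rl}. A \emph{three-outcome} MDP is an acyclic MDP whose rewards are zero except on transitions into the sink, where they lie in $\{-1,0,1\}$.

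\paragraph{The computational problem}
For a fixed $\rho$, an instance of $\Opt(\rho)$ is an acyclic MDP $\mathcal M$ with rational data and a rational $\delta>0$, all in binary. The task is to output a rational number within $\delta$ of $\rho\opt(\mathcal M)$. Because rewards can be rescaled, fixing $\delta=1$ gives an equivalent problem. Hardness refers to deterministic polynomial-time Turing reductions, and $|\mathcal M|$ is the encoding length of $\mathcal M$.

Two corollaries use standard hypotheses~\cite{ip,ipz}. Under the Exponential Time Hypothesis (ETH), there is $c>0$ such that 3-SAT with $n$ variables and $M$ clauses has no $O(2^{c(n+M)})$-time algorithm. Under its strong form (SETH), CNF-SAT has no $2^{(1-c)n}\poly(n,M)$-time algorithm for any $c>0$.

\paragraph{Standard ERM sweep}
The methods of~\cite{hau,su-mdp,su-rl} solve an ERM problem for each $t$ in a finite grid and keep the policy with the best objective in~\eqref{eq:evar}. When returns lie in an interval of length $R$, the grid of~\cite{su-rl} starts at $t=R^2/(8\delta)$ and has spacing $\delta/\ell$. It thus has about $\ell R^2/(8\delta^2)$ points.

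\section{Optimizing EVaR: Algorithm and Lower Bounds}\label{sec:evar}

This section first shortens the ERM sweep and then shows that the shorter sweep is essentially optimal. Appendix~\ref{app:evar} contains the proofs.

\subsection{EVaR Sweep Algorithm}

Near its maximizer, the objective in~\eqref{eq:evar} falls only quadratically when $t$ is increased. Algorithm~\ref{alg} exploits this with a geometric grid.

\begin{algorithm}[h]
\KwIn{risk level $\alpha\in(0,1)$, length $R$ of an interval containing all returns, $\delta\in(0,R/2]$}
$\eta\gets\sqrt{2\delta/(R(1+\ell))}$, and $t_k\gets(1+\eta)^k\delta/\ell$ for $k=0,1,\dots$\;
Let $K$ be the least index with $t_K\ge R/\ell$\;
For $k=0,\dots,K$, compute a stationary $\ERM_{1/t_k}$-optimal policy $\pi_k$ and its value $g_k$\;
\KwRet{$\pi_k$ for a $k$ that maximizes $g_k-\ell t_k$}
\caption{Geometric ERM sweep for EVaR}\label{alg}
\end{algorithm}

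\begin{theorem}\label{thm:sweep}
Algorithm~\ref{alg} returns a $\delta$-optimal policy for $\EVaR_\alpha$, and
\[
K\le 1+\sqrt{2R(1+\ell)/\delta}\;\log(R/\delta).
\]
\end{theorem}

The grid does not depend on the transition probabilities, so it can also be used when the ERM problems are solved from samples.

\subsection{EVaR Lower Bounds}

\begin{theorem}\label{thm:sat}
Fix a rational $\alpha\in(0,1)$. A CNF formula with $n$ variables and $M$ clauses can be transformed in polynomial time into a three-outcome MDP $\mathcal M$ such that
\[
\EVaR_\alpha\opt(\mathcal M)=0\ \text{ if the formula is satisfiable},
\qquad
\EVaR_\alpha\opt(\mathcal M)\le-\frac{c_\alpha4^{-n}}{Mn^2}\ \text{ otherwise}.
\]
Here $\alpha\mapsto c_\alpha$ is a positive continuous function on $(0,1)$.
\end{theorem}

The proof has two steps. The laws on $\{-1,0,1\}$ form a triangle in which the level set $\EVaR_\alpha=0$ contains an arc of a parabola. We then build an MDP whose achievable laws touch this arc at one point for each satisfying assignment. Pardalos and Vavasis~\cite{pardalos} showed that a single concave quadratic term makes optimization over a general polytope hard, and our way of doubling the number of contact points resembles Yarotsky's approximation of the square function~\cite{yarotsky}. The new issue is that the polytope must come from an MDP, which can only choose and average.

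\begin{corollary}\label{cor:seth}
Fix a rational $\alpha\in(0,1)$ and consider three-outcome MDPs.
\begin{enumerate}
\item[(a)] Deciding whether $\EVaR_\alpha\opt(\mathcal M)\ge0$ is NP-complete.
\item[(b)] Under SETH, for every $c>0$, no algorithm computes the optimal value to precision $\delta$, or a $\delta$-optimal stationary policy, in time $\delta^{-1/2+c}\poly(|\mathcal M|)$.
\end{enumerate}
\end{corollary}

\begin{remark}
On the same MDPs, $\CVaR_\alpha[\tilde x]=\max_{b\in\{-1,0,1\}}\,b-\alpha^{-1}\E(b-\tilde x)_+$ is optimized exactly by three risk-neutral dynamic programs. Replacing CVaR with EVaR can therefore make an easy problem hard.
\end{remark}

The construction also shows that the ERM optimality front of~\cite{marthe25} can be exponentially large. The closest earlier bound that we know is $n^{\Omega(\log n)}$, for the vertices of two-objective Pareto curves~\cite{etessami}.

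\begin{corollary}\label{cor:front}
For each $n\ge1$ there are a three-outcome MDP with $O(n)$ states and two actions, and $2^n$ risk levels $\beta\in[2,4]$, such that no policy is $\ERM_\beta$-optimal for two of these levels.
\end{corollary}

\section{Complexity Analysis of Coherent Risk Measures}\label{sec:all}

We now state the classification. Appendix~\ref{app:all} contains the proofs.

\begin{theorem}\label{thm:main}
Let $\rho$ be a law-invariant coherent risk measure.
\begin{enumerate}
\item[(a)] If $\rho=\E$ or $\rho=\essinf$, then $\Opt(\rho)$ is solvable in polynomial time.
\item[(b)] If $\rho=\EVaR_\alpha$ with $\alpha\in(0,1)$, then $\Opt(\rho)$ is NP-hard. For rational $\alpha$, it is solvable in polynomial time with an NP oracle.
\item[(c)] In every other case, $\Opt(\rho)$ is PSPACE-hard.
\end{enumerate}
\end{theorem}

The theorem assumes no smoothness or computability of $\rho$. The reduction in (c) makes two queries and depends on $\rho$ through finitely many rational constants.

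\begin{corollary}\label{cor:eth}
Assume ETH and let $\rho\notin\{\E,\essinf\}$. There is $c>0$ such that $\Opt(\rho)$ cannot be solved in time $\delta^{-c}\poly(|\mathcal M|)$, even when all returns lie in $[0,1]$.
\end{corollary}

Part (c) is proved by reduction from subset-sum games, as in~\cite{haase}. We use the observation of~\cite{mannor} that hitting a target exactly can be expressed as achieving zero variance. A coherent measure also rewards a higher return, so it does not minimize variance directly. The two lemmas below overcome this. The first lets an MDP convolve its return with a \emph{signed} density. The second chooses that density so that variance is strictly penalized.

A \emph{template} consists of rationals $a,\gamma>0$ and $\varepsilon\in(0,1)$, a finitely supported law $\bar\nu$, a compact interval $I$, and a compactly supported step function $\psi_0$. All data are rational, and we require
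\begin{equation}\label{eq:template}
|I|\ge16a,\qquad \|\psi_0\|_1\le\tfrac18,\qquad \psi_0\ge-\tfrac1{2|I|}\mathbf 1_I .
\end{equation}
Let $I^t$ be $I$ widened by $t$ on both sides. Put $\sigma:=U_{[0,\gamma]}$, $\psi:=\psi_0*\sigma$, and $m_\psi:=\int\psi_0$. For an integer $N\ge1$ and a law $\lambda$ on $[-2a,2a]$, define
\begin{equation}\label{eq:nu}
\nu_\lambda:=(1-\varepsilon)\bar\nu+\varepsilon\Bigl((1-2^{-N}m_\psi)\,U_{I^{2a}}*\sigma+2^{-N}\lambda*\psi\Bigr).
\end{equation}
By~\eqref{eq:template}, $\nu_\lambda$ is a law.

\begin{lemma}\label{lem:embed}
Fix a template. Let $\mathcal B$ be a layered MDP with $N$ steps whose reward in step $k$ is at most $b_k$ in absolute value, where $\sum_kb_k\le2a$. From $\mathcal B$ and $\delta$ one can construct, in polynomial time, an acyclic MDP $\mathcal M$ with
\[
\Bigl|\rho\opt(\mathcal M)-\sup_\lambda\rho(\nu_\lambda)\Bigr|\le\delta ,
\]
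where $\lambda$ ranges over the return laws of the policies of $\mathcal B$.
\end{lemma}

\begin{lemma}\label{lem:variance}
Suppose that $\rho\neq\EVaR_\alpha$ for all $\alpha\in[0,1]$. Then there are a template and positive rationals $c,C,N_0$ with the following property. Let $N\ge N_0$. Let $\lambda$ be a finite mixture of laws on $[-2a,2a]$, each with variance at least $v$. Let $\mathcal G=\{-a,-a+\tau,\dots,a\}$ be a uniform grid. Then some law $\lambda'$ on $\mathcal G$ satisfies
\[
\rho(\nu_{\lambda'})\ \ge\ \rho(\nu_\lambda)+2^{-N}(cv-C\tau).
\]
\end{lemma}

The proof of Lemma~\ref{lem:variance} examines the local utility of $\rho$, in the sense of Machina~\cite{machina}, at a generic law. If the marginal utility is not exponential, convolution with a suitable $\psi$ produces a strictly concave function with an interior peak. If it is exponential and $\rho$ puts additional weight on the worst case, a different $\psi$ produces a kink. When neither happens at any generic law, the worst-case densities have constant relative entropy, and $\rho$ is EVaR.

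\section{Conclusion and Limitations}\label{sec:conclusion}

Unless $\mathrm P=\mathrm{NP}$, the expectation and the worst case are the only law-invariant coherent objectives that can be optimized in polynomial time. Among the others, EVaR is the only one that can avoid PSPACE-hardness. Under SETH, a sweep over ERM problems is the best way to approximate it, up to the exponent of the precision.

The lower bounds concern high precision or, equivalently, large rewards. They do not exclude algorithms polynomial in $R/\delta$, which exist for EVaR and CVaR. The upper bounds assume bounded returns, and we do not determine the best exponent for transient MDPs with cycles. The classification does not cover convex risk measures that fail to be positively homogeneous. Finally, the results count computation and do not bound the number of samples that a learner needs.

\appendix

\section{Proofs of Section~\ref{sec:evar}}\label{app:evar}

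\subsection{Standard Results}

\begin{theorem}[\cite{howard,su-mdp}]\label{thm:erm}
In an acyclic MDP, the recursion $v(s)=\max_a\ERM_\beta[r(s,a,\tilde s')+v(\tilde s')]$, with $v=0$ at the sink, yields a stationary deterministic policy that is $\ERM_\beta$-optimal among all policies. Its value is $\ERM_\beta[v(\tilde s_0)]$. Some stationary deterministic policy is $\EVaR_\alpha$-optimal.
\end{theorem}

For bounded $\tilde x$ and $t>0$, let $Q_t$ have density proportional to $e^{-\tilde x/t}$, and let $k(t)$ be its relative entropy with respect to the original probability. Put $f(t):=\ERM_{1/t}[\tilde x]-\ell t$. Direct calculation gives
\begin{equation}\label{eq:tilt}
f(t)=\E_{Q_t}\tilde x+t\,(k(t)-\ell),\qquad f'(t)=k(t)-\ell,\qquad f''(t)=-t^{-3}\Var_{Q_t}\tilde x .
\end{equation}
In particular, $f$ is concave, and $k(t)=\ell$ implies $\EVaR_\alpha[\tilde x]=\E_{Q_t}\tilde x$. The function $f$ extends continuously by $f(0)=\essinf\tilde x$. If $\tilde x$ lies in an interval of length $R$, then $f(t)\le f(0)+R-\ell t$, so $f$ attains its maximum in $[0,R/\ell]$.

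\subsection{Proof of Theorem~\ref{thm:sweep}}

\begin{proof}
Let $\tilde x$ be the return of any policy, and let $t\opt\in[0,R/\ell]$ maximize $f$. We show that some grid point has $f(t_k)\ge f(t\opt)-\delta$. If $t\opt\le t_0$, this follows from $f'\ge-\ell$ and $\ell t_0=\delta$.

Otherwise $f'(t\opt)=0$, so $k(t)\le\ell$ for $t\ge t\opt$. Fix such a $t$ and let $\tilde y$ be the logarithm of the density of $Q_t$. Then $|\tilde y|\le R/t$. Since $-z\log z\le1/e$, the negative part of $\tilde y$ has $Q_t$-expectation at most $1/e$. Hence $\E_{Q_t}|\tilde y|\le k(t)+2/e\le1+\ell$, and
\[
-f''(t)=t^{-1}\Var_{Q_t}\tilde y\le\frac{R(1+\ell)}{t^2}\le\frac{R(1+\ell)}{(t\opt)^2}.
\]
Some $t_k$ with $k\le K$ lies in $[t\opt,(1+\eta)t\opt]$. Taylor's theorem gives $f(t_k)\ge f(t\opt)-R(1+\ell)\eta^2/2=f(t\opt)-\delta$.

The EVaR of the returned policy is at least $\max_k(g_k-\ell t_k)\ge\max_kf(t_k)\ge\EVaR_\alpha[\tilde x]-\delta$. The bound on $K$ follows from $\log(1+\eta)\ge\eta/2$, which holds because $\eta\le1$.
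\end{proof}

\subsection{Proof of Theorem~\ref{thm:sat}}

\begin{proof}
We may assume that $n,M\ge1$ and that no clause is empty. Let $N:=n+1$.

\emph{Step 1: circuits of points.} The \emph{defect} of $(m,s)\in\Real^2$ is $\Delta(m,s):=s-m^2$. We build a directed acyclic graph in which each node carries a finite set of points.
\begin{itemize}
\item A \emph{leaf} carries one point.
\item A \emph{choice node} carries the union of the sets of its children.
\item A \emph{chance node} with rebate $b\ge0$ carries all points obtained by picking one point from each child, averaging them, and subtracting $(0,b)$.
\end{itemize}
Regard the graph as a decision process. The agent selects a child at choice nodes, and a uniformly random child is selected at chance nodes. The payoff is the point at the leaf reached, minus $(0,b)$ for each rebate on the path. By induction from the leaves, the expected payoffs of all policies form the convex hull of the set at the root.

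Call $m$ \emph{tight} at a node if the node carries $(m,m^2)$. A \emph{$k$-pair} is a pair of nodes $(A,B)$ such that:
\begin{enumerate}
\item[(i)] all first coordinates lie in $[0,1]$, and they are even multiples of $2^{-k}$ at $A$ and odd multiples of $2^{-k}$ at $B$;
\item[(ii)] every defect is either zero or at least $4^{-k}$.
\end{enumerate}
A \emph{cell} of the pair is an interval of length $2^{-k}$ with one endpoint tight at $A$ and the other tight at $B$.

The \emph{refinement} of $(A,B)$ is $(A',B')$, where both new nodes have the children $A$ and $B$. The node $A'$ is a choice node, and $B'$ is a chance node with rebate $4^{-k-1}$. The point of $B'$ formed from $(m,s)\in A$ and $(m',s')\in B$ has defect
\[
\frac{\Delta(m,s)+\Delta(m',s')}2+\frac{(m-m')^2-4^{-k}}4 .
\]
The difference $m-m'$ is an odd multiple of $2^{-k}$. So this defect is zero exactly when both points have zero defect and $|m-m'|=2^{-k}$, and it is at least $4^{-k-1}$ otherwise. Also, $(m+m')/2$ is an odd multiple of $2^{-k-1}$. Thus $(A',B')$ is a $(k+1)$-pair. The tight values of $B'$ are the midpoints of the cells of $(A,B)$, and the cells of $(A',B')$ are the halves of those cells.

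\emph{Step 2: encoding the formula.} Let $A_0$ and $B_0$ be leaves carrying $(0,0)$ and $(1,1)$. Refine repeatedly to get $(A_k,B_k)$, whose cells are all dyadic intervals of length $2^{-k}$ in $[0,1]$.

For $1\le k\le n$, both $(A_{k-1},B_k)$ and $(B_{k-1},B_k)$ are $k$-pairs. Say that their cells have type $0$ and type $1$, respectively. Each dyadic interval of length $2^{-k+1}$ has one half of each type. Reading off the types of the intervals that contain it therefore maps each dyadic interval of length $2^{-n}$ to an assignment in $\{0,1\}^n$, and this map is a bijection.

For the literal that sets variable $k$ to $j$, refine the $k$-pair of type $j$ until it is an $N$-pair, and take the second node. Its tight values are the midpoints of the intervals whose assignments satisfy the literal. For each clause, add a choice node whose children are its literal nodes. The root is a chance node with rebate zero whose children are the $M$ clause nodes.

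The defect of a root point is the average defect of the $M$ points picked, plus the variance of their first coordinates. It is nonnegative, and it can be zero exactly when the formula is satisfiable. If one picked point has positive defect, the first term is at least $4^{-N}/M$. If all have zero defect but are not equal, the variance is at least $(M-1)4^{-n}/M^2\ge4^{-N}/M$. Since $\Delta$ is concave, every policy has an expected payoff with $\Delta\ge0$, and with $\Delta\ge4^{-N}/M$ if the formula is unsatisfiable.

\emph{Step 3: moving rebates to terminal states.} Give the nodes of a $k$-pair level $k$. In the pairs $(A_{k-1},B_k)$ and $(B_{k-1},B_k)$, replace the first node by a one-child choice node above it. Every path from a literal node then visits each of the levels $N,N-1,\dots,0$ once.

Let $\xi:=1/(2N)$. At a node of level $k\ge1$ with rebate $b$ (zero for choice nodes), stop with probability $\xi$ and output the label $\bigl(0,-b/(\xi(1-\xi)^{N-k})\bigr)$. At a leaf, output its point divided by $(1-\xi)^N$. Stopping is independent of the path, so under every policy the expected label equals the expected payoff of Step~1. Since $(1-\xi)^N\ge1/2$ and $b\le1/4$, all labels lie in $[0,2]\times[-N,2]$.

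\emph{Step 4: from labels to outcomes.} Let $\omega:=\alpha/(12N)$ and map a label $(m,s)$ to
\[
x:=\omega(N+m),\qquad y:=\omega^2(N^2+2Nm+s).
\]
Then $y-x^2=\omega^2\Delta(m,s)$, $x\in[\alpha/12,\alpha/6]$, and $y\in[\alpha^2/288,\alpha^2/36]$. Replace the label by a final reward equal to $-1$, $0$, $1$ with probabilities
\[
p_-=(1-\alpha)y,\qquad p_0=\alpha-2(1-\alpha)(x+y),\qquad p_+=(1-\alpha)(1+2x+y).
\]
These are positive and sum to one. They are affine in the label, so the return $\tilde x$ of any policy has the law given by its expected label. With $z=e^\beta$, expansion shows that
\begin{equation}\label{eq:parabola}
\E e^{-\beta\tilde x}=\alpha+\frac{1-\alpha}{z}\Bigl[\bigl(1-x(z-1)\bigr)^2+(y-x^2)(z-1)^2\Bigr].
\end{equation}
Recall that $\EVaR_\alpha[\tilde x]$ is the supremum over $\beta>0$ of $J(\beta):=-\beta^{-1}\log(\alpha^{-1}\E e^{-\beta\tilde x})$. Every policy has $y\ge x^2$, so $J\le0$. If the formula is satisfiable, some policy has $y=x^2$, and then $J=0$ at $z=1+1/x$.

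If the formula is unsatisfiable, every policy has $y-x^2\ge\zeta:=\omega^24^{-N}/M$. The bracket in~\eqref{eq:parabola} is at least its minimum over $z$, which is $(y-x^2)/y\ge\zeta$. Let $z_1:=\bigl(288/(\alpha(1-\alpha))\bigr)^2$. For $z\ge z_1$ we have $\E e^{-\beta\tilde x}\ge p_-z\ge\alpha\sqrt z$, so $J\le-1/2$. For $1<z<z_1$,
\[
J\le-\frac{1}{\log z_1}\log\Bigl(1+\frac{(1-\alpha)\zeta}{\alpha z_1}\Bigr)\le-\frac{\zeta}{\log z_1}\log\Bigl(1+\frac{1-\alpha}{\alpha z_1}\Bigr),
\]
because $\zeta\le1$. This gives the stated gap. The MDP has $O(n^2+M)$ states and rational data of polynomial length.
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:seth} and~\ref{cor:front}}

\begin{proof}[Proof of Corollary~\ref{cor:seth}]
(a) Hardness is Theorem~\ref{thm:sat}. For membership, use Theorem~\ref{thm:erm} to guess a stationary deterministic policy, and compute its outcome probabilities. Its EVaR is nonnegative exactly when $p_-=0$ or $p_-z^2+(p_0-\alpha)z+p_+\le0$ for some $z>1$. This can be checked in polynomial time.

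(b) Take $\delta$ slightly below half the gap in Theorem~\ref{thm:sat}. An approximate value decides satisfiability. So does a $\delta$-optimal stationary policy, because its outcome probabilities, and hence its EVaR by bisection on $f'$, can be computed to precision $\delta/4$ in polynomial time. The total time would be $2^{(1-2c)n}\poly(n,M)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:front}]
Apply Steps 3 and 4 with $\alpha=1/2$ to the graph rooted at $B_{n+1}$. It has $O(n)$ nodes and $2^n$ tight values, which give distinct numbers $x_0\in[1/24,1/12]$. Take $\beta=\log(1+1/x_0)\in[2,4]$. By~\eqref{eq:parabola}, a policy minimizes $\E e^{-\beta\tilde x}$ exactly when $(x,y)=(x_0,x_0^2)$.
\end{proof}

\section{Proofs of Section~\ref{sec:all}}\label{app:all}

\subsection{Standard Results}

Let $\mathcal H$ be the set of concave nondecreasing $h\colon[0,1]\to[0,1]$ with $h(0)=0$ and $h(1)=1$. Such a function may jump at $0$. For $b$ above the support of $\nu$, let
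\[
D_h(\nu):=b-\int_{-\infty}^bh(F_\nu(x))\,dx=h(0^+)\min\nu+\int_0^1q_\nu(t)h'(t)\,dt .
\]
The set $\mathcal H$ is sequentially compact under pointwise convergence. By dominated convergence, $D_h(\nu)$ is continuous in $h$.

\begin{theorem}[\cite{kusuoka,jst}]
For each law-invariant coherent $\rho$ there is a nonempty closed $\mathcal H_\rho\subseteq\mathcal H$ such that $\rho(\nu)=\min_{h\in\mathcal H_\rho}D_h(\nu)$ for all laws $\nu$.
\end{theorem}

We fix $\mathcal H_\rho$ and call any $h$ that attains the minimum a \emph{minimizer for $\nu$}.

\begin{theorem}[Mazur; see {\cite[Theorem 1.20]{phelps}}]\label{thm:mazur}
A continuous concave function on a separable Banach space is G\^ateaux differentiable on a dense set.
\end{theorem}

A \emph{subset-sum game} consists of $2n$ pairs of natural numbers and a target $T$, all in binary. An opponent and the agent alternately select one number from each pair in order, with the opponent first. The agent wins if the selected numbers sum to $T$.

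\begin{theorem}[\cite{fearnley}]\label{thm:game}
Deciding whether the agent has a winning strategy in a subset-sum game is PSPACE-complete.
\end{theorem}

\subsection{Proof of Lemma~\ref{lem:embed}}

\begin{proof}
Take the $b_k$ rational, and increase one of them so that $\sum_kb_k=2a$. For $k=0,\dots,N$, define
\[
I_k:=I^{\,b_{k+1}+\dots+b_N},\qquad V_k:=(1-2^{k-N}m_\psi)\,U_{I_k}.
\]
We first allow terminal rewards with step-function densities. Simulate $\mathcal B$ as follows. In step $k$, draw the transition and its reward $w$ as in $\mathcal B$. With probability $1/2$, carry out this transition. Otherwise, stop and pay, in place of $w$, a reward with law
\[
2V_{k-1}-\delta_w*V_k ,
\]
where $\delta_w$ is the point mass at $w$. This measure has total mass one. It is nonnegative because $I_k+w\subseteq I_{k-1}$, $|I_{k-1}|\le\frac54|I_k|$, and the masses of $V_{k-1}$ and $V_k$ lie in $[\frac78,\frac98]$. If all $N$ steps are carried out, pay a final reward with law $V_N+\psi_0$, which is a law by~\eqref{eq:template}.

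The policies of the simulation are those of $\mathcal B$. Fix one, and let $\lambda_k$ be the law of the sum of its first $k$ rewards in $\mathcal B$. The law of the simulated return telescopes:
\[
\sum_{k=1}^N2^{-k}\bigl(2\lambda_{k-1}*V_{k-1}-\lambda_k*V_k\bigr)+2^{-N}\lambda_N*(V_N+\psi_0)=V_0+2^{-N}\lambda_N*\psi_0 .
\]
Add an independent reward with law $\sigma$ at the end. Run this process with probability $\varepsilon$, and otherwise pay a reward with law $\bar\nu$. The return then has law $\nu_{\lambda_N}$.

Each continuous reward above is a mixture of a bounded number of uniform laws on rational intervals, and no decision follows it. Replace each uniform variable by its first $j$ binary digits, generated by a chain of $j$ fair coins. This changes the return by $O(2^{-j})$ on every path. By monotonicity and translation equivariance, it changes $\rho$ by at most as much. It suffices to take $j=O(\log(2+1/\delta))$.
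\end{proof}

\subsection{Proof of Lemma~\ref{lem:variance}}

\subsubsection{Regular Laws and Local Slopes}

Laws are given the metric $d(\nu,\nu'):=\|q_\nu-q_{\nu'}\|_1+|\min\nu-\min\nu'|$. Its first term also equals $\|F_\nu-F_{\nu'}\|_1$. Call a law \emph{smooth} if its quantile function is in $C^1[0,1]$ and has a positive derivative. Call it \emph{regular} if it is smooth and has a unique minimizer.

\begin{lemma}\label{lem:regular}
The function $\rho$ is continuous. If $\nu_n\to\nu$, every pointwise limit of minimizers for $\nu_n$ is a minimizer for $\nu$. Regular laws are $C^1$-dense among smooth laws and dense among all laws.
\end{lemma}

\begin{proof}
Every $h\in\mathcal H$ has $h'\le1/t$ on $[t,1]$. Hence
\[
\sup_{h\in\mathcal H}|D_h(\nu_n)-D_h(\nu)|\le\sup_{[0,t]}|q_{\nu_n}-q_\nu|+t^{-1}\|q_{\nu_n}-q_\nu\|_1 .
\]
If $t$ is a continuity point of $q_\nu$, monotonicity shows that the upper limit of the right side is at most $q_\nu(t)-q_\nu(0)$. This tends to zero with $t$. So $D_h(\nu_n)\to D_h(\nu)$ uniformly in $h$, which proves the first two claims.

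The function $q\mapsto\min_{h\in\mathcal H_\rho}\bigl(h(0^+)q(0)+\int qh'\bigr)$ is concave and continuous on $C^1[0,1]$. At a point of G\^ateaux differentiability, every minimizer represents the derivative, so the minimizer is unique. The set $\{q'>0\}$ is open, and Theorem~\ref{thm:mazur} gives density among smooth laws. Smooth laws are dense for $d$.
\end{proof}

For $h\in\mathcal H$, let $\hat h:=h-h(0^+)\mathbf 1_{(0,1]}$ be its continuous part. Given laws $\nu,\nu'$ and a minimizer $h$ for $\nu'$, define the \emph{slope}
\[
\kappa(x):=\frac{\hat h(F_\nu(x))-\hat h(F_{\nu'}(x))}{F_\nu(x)-F_{\nu'}(x)} .
\]
Where the two distribution functions agree, use the left derivative of $\hat h$, or zero if both vanish. Since $\rho(\nu)\le D_h(\nu)$,
\begin{equation}\label{eq:slope}
\rho(\nu')-\rho(\nu)\ \ge\ h(0^+)(\min\nu'-\min\nu)+\int\kappa\,(F_\nu-F_{\nu'}).
\end{equation}
For a regular law $\nu_0$ with support $[l,u]$ and minimizer $h_0$, the \emph{marginal utility} is $\kappa_0:=h_0'\circ F_{\nu_0}$ on $(l,u)$. It is nonnegative and nonincreasing.

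\begin{lemma}\label{lem:slope}
Let $\nu_0$ be regular and $K\subset(l,u)$ compact. If $\nu,\nu'\to\nu_0$, then $\kappa\to\kappa_0$ in $L^1(K)$, for every choice of minimizers for $\nu'$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:regular} and compactness, $h\to h_0$ pointwise. Both distribution functions converge uniformly to $F_{\nu_0}$. They are therefore eventually bounded below by some $t>0$ on $K$, and then $0\le\kappa\le1/t$ there. Difference quotients of converging concave functions, over intervals that shrink to a point where the limit is differentiable, converge to the derivative. Hence $\kappa\to\kappa_0$ almost everywhere on $K$, and dominated convergence applies.
\end{proof}

Now take $\nu=\nu_\lambda$ and $\nu'=\nu_{\lambda'}$ from~\eqref{eq:nu}. With $\Psi(x):=\int_{-\infty}^x\psi$, we have $F_\nu(x)-F_{\nu'}(x)=\varepsilon2^{-N}\int\Psi(x-w)\,(\lambda-\lambda')(dw)$. Put $g(w):=\int\kappa(x)(\Psi(x)-\Psi(x-w))\,dx$. In both uses below, $\kappa$ is integrable on the relevant compact set, and~\eqref{eq:slope} becomes
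\begin{equation}\label{eq:compare}
\begin{gathered}
\rho(\nu_{\lambda'})-\rho(\nu_\lambda)\ \ge\ h(0^+)(\min\nu_{\lambda'}-\min\nu_\lambda)+\varepsilon2^{-N}\int g\,d(\lambda'-\lambda),\\
g'(w)=\int\kappa(x)\psi(x-w)\,dx .
\end{gathered}
\end{equation}
The function $g$ depends on $\lambda$ and $\lambda'$. We will use only bounds on $g$ that hold for all such pairs.

Call $\kappa_0$ \emph{exponential} if it equals $c_0e^{-\beta x}$ almost everywhere for some $c_0\ge0$ and $\beta\in\Real$. By monotonicity we may take $\beta\ge0$. The three cases below are exhaustive. In the first two, write the given mixture as $\lambda=\sum_ip_i\lambda_i$. The constants obtained can be rounded to rationals.

\subsubsection{Case 1: Some Regular Law Has a Nonexponential Marginal Utility}

Let $\nu_0$ be such a law. There is $\phi\in C_c^\infty(l,u)$ with
\[
\int\kappa_0\phi=0,\qquad\int\kappa_0\phi'>0 .
\]
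Otherwise the second functional would vanish on the kernel of the first and be a multiple of it. Then $\kappa_0'=-\beta\kappa_0$ as distributions, and $\kappa_0$ would be exponential.

Choose a rational compact interval $I\subset(l,u)$ whose interior contains the support of $\phi$. The function $G(w):=\int\kappa_0(x)\phi(x-w)\,dx$ has $G(0)=0$ and $G'(0)<0$. Choose a small rational $a\le|I|/16$ such that $K:=I^{3a}\subset(l,u)$ and
\[
\max_{[-2a,2a]}G'<0,\qquad G(-a)>0>G(a).
\]
These strict inequalities persist when $\phi$ and $\phi'$ are perturbed slightly in the supremum norm. Replace $\phi$ by a continuous piecewise linear approximation $\psi$ with rational values at the knots $\gamma\mathbb Z$, for a small rational $\gamma\le a$. Then $\psi=\psi_0*\sigma$ for a rational step function $\psi_0$ supported in $I$. Scale $\psi_0$ by a positive rational so that~\eqref{eq:template} holds.

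The functions $\psi$ and $\psi'$ are bounded. Lemma~\ref{lem:slope} therefore gives an open neighborhood $\mathcal N$ of $\nu_0$ and $c_1,C_1>0$ such that, for every slope arising from $\nu,\nu'\in\mathcal N$,
\[
g''\le-c_1\ \text{ and }\ |g'|\le C_1\ \text{ on }[-2a,2a],\qquad g'(-a)>0>g'(a).
\]
Choose a finitely supported rational $\bar\nu\in\mathcal N$ with $\min\bar\nu<\min K$. Choose $\varepsilon$ so small that $(1-\varepsilon)\bar\nu+\varepsilon\zeta\in\mathcal N$ for every law $\zeta$ on $K$. This completes the template. Every $\nu_\lambda$ lies in $\mathcal N$ and has $\min\nu_\lambda=\min\bar\nu$.

Let $m_i$ be the mean of $\lambda_i$, let $w_i\in\mathcal G$ be nearest to $m_i$, and let $\lambda'$ put mass $p_i$ at $w_i$. Projecting $m_i$ onto $[-a,a]$ does not decrease $g$. Strong concavity thus gives
\[
\int g\,d\lambda_i\le g(m_i)-c_1v/2\le g(w_i)+C_1\tau-c_1v/2 .
\]
By~\eqref{eq:compare}, the lemma holds with $c=\varepsilon c_1/2$, $C=\varepsilon C_1$, and $N_0=1$.

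\subsubsection{Case 2: Exponential Marginal Utilities and Partial Weight on the Worst Case}

Suppose that every regular law has an exponential marginal utility, and that some regular $\nu_0$ has $j:=h_0(0^+)\in(0,1)$. Then $\kappa_0(x)=c_0e^{-\beta x}$ with $c_0>0$. Put $C_1:=c_0e^{-\beta l}+1$.

We claim that every law in some open neighborhood $\mathcal N$ of $\nu_0$ has a minimizer $h$ such that
\begin{equation}\label{eq:lipschitz}
\hat h\text{ is $C_1$-Lipschitz}\qquad\text{and}\qquad h(0^+)\ge j/2 .
\end{equation}
Let regular laws $\nu_n\to\nu_0$ have marginal utilities $c_ne^{-\beta_nx}$ and minimizers $h_n$. By Lemma~\ref{lem:slope}, the integrals of these utilities over two adjacent intervals of equal length inside $(l,u)$ converge to those of $\kappa_0$. This forces $(c_n,\beta_n)\to(c_0,\beta)$. So eventually $h_n'\le c_ne^{-\beta_n\min\nu_n}\le C_1$. The Lipschitz bound thus holds for all regular laws in an open neighborhood of $\nu_0$. By Lemma~\ref{lem:regular}, it passes to some minimizer of every law in that neighborhood. These minimizers converge to $h_0$ as the law tends to $\nu_0$, and $h(0^+)\ge h(t)-C_1t$ for each $t>0$. Shrinking the neighborhood proves the claim.

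From now on we use minimizers that satisfy~\eqref{eq:lipschitz}, so $0\le\kappa\le C_1$ everywhere. Choose a rational interval $I$ and a rational $\gamma>0$ with $K:=I^{3\gamma}\subset(l,u)$. The function $\kappa_0$ is bounded away from zero on $K$. By Lemma~\ref{lem:slope}, we can shrink $\mathcal N$ and find $c_1>0$ with
\[
\int\kappa(x)\,(\mathbf 1_I*\sigma)(x-w)\,dx\ge2c_1\qquad\text{for }|w|\le2\gamma\text{ and }\nu,\nu'\in\mathcal N .
\]
Choose a finitely supported rational $\bar\nu\in\mathcal N$ with $l':=\min\bar\nu<\min K$. Choose $a\le\min(\gamma,|I|/16,1/4)$ and $\varepsilon$ so small that $(1-\varepsilon)\bar\nu+\varepsilon\zeta\in\mathcal N$ for every law $\zeta$ on $[l'-2a,u]$. Finally, put
\[
\psi_0:=\theta\bigl(\theta'\,\mathbf 1_{[l',\,l'+\gamma]}-\mathbf 1_I\bigr),
\]
with positive rationals $\theta',\theta$ so small that $C_1\theta'\gamma\le c_1$ and~\eqref{eq:template} holds. Then every $\nu_\lambda$ lies in $\mathcal N$, and
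\[
\min\nu_\lambda=l'+\min(0,\min\lambda),\qquad -C_1\le g'\le-\theta c_1\ \text{ on }[-2a,2a].
\]
Set $c:=\varepsilon\theta c_1$ and $C:=\varepsilon C_1$.

Suppose first that $\min\lambda\ge-a$. Let $m_i:=\min\lambda_i$, let $w_i$ be the least point of $\mathcal G$ that is at least $\min(m_i,a)$, and let $\lambda'$ put mass $p_i$ at $w_i$. Then $\min\nu_{\lambda'}\ge\min\nu_\lambda$. Since $4a\le1$, we have $\int(w-m_i)\,d\lambda_i\ge\int(w-m_i)^2\,d\lambda_i\ge v$. Therefore
\[
\int g\,d\lambda_i\le g(m_i)-\theta c_1v\le g(w_i)+C_1\tau-\theta c_1v ,
\]
and~\eqref{eq:compare} gives the required inequality.

If $\min\lambda<-a$, let $\lambda'$ be the point mass at $a$. The right side of~\eqref{eq:compare} is then at least $ja/2-4aC2^{-N}$. Because $v\le1$, this exceeds $2^{-N}cv$ for all $N$ above a constant $N_0$.

\subsubsection{Case 3: The Remaining Risk Measures Are EVaR}

In the remaining case, every regular law has an exponential marginal utility and a minimizer with $h(0^+)\in\{0,1\}$. We show that $\rho=\EVaR_\alpha$ for some $\alpha\in[0,1]$, which the lemma excludes.

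Identify a smooth law with its quantile function $q$. For $\beta\in[0,\infty)$, let $h_{q,\beta}$ have no jump and derivative $e^{-\beta q}/\int e^{-\beta q}$. Let $h_{q,\infty}:=\mathbf 1_{(0,1]}$. By assumption, every regular $q$ has a minimizer of this form. If $q_n\to q$ in $C^1$, with $q$ smooth, and $\beta_n\to\beta$ in $[0,\infty]$, then $h_{q_n,\beta_n}\to h_{q,\beta}$. By Lemma~\ref{lem:regular}, every smooth $q$ has a minimizer $h_{q,\beta}$.

Take smooth $q_0,q_1$, let $q_s:=(1-s)q_0+sq_1$, and let $\beta(s)$ be the corresponding parameter. The set
\[
O:=\{s\in[0,1]:\beta(s)<\infty\}=\{s\in[0,1]:\rho(q_s)>q_s(0)\}
\]
is relatively open. For $s\in O$, the number $\beta(s)$ solves $\rho(q_s)=\int q_se^{-\beta q_s}/\int e^{-\beta q_s}$. The left side is Lipschitz in $s$. The right side is smooth in $(s,\beta)$ and has a strictly negative derivative in $\beta$. Hence $\beta(s)$ is unique and locally Lipschitz on $O$.

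Let $f_s:=h_{q_s,\beta(s)}'$ and $k_s:=\int f_s\log f_s$. For $s,s'\in O$, minimality gives $\int q_sf_{s'}\ge\int q_sf_s$. Since $\log f_s$ equals $-\beta(s)q_s$ plus a constant, it follows that $\int f_{s'}\log f_s\le k_s$. So, locally,
\[
k_{s'}-k_s\le\int f_{s'}\log\frac{f_{s'}}{f_s}\le\int\frac{(f_{s'}-f_s)^2}{f_s}=O\bigl((s-s')^2\bigr).
\]
The same bound holds with $s$ and $s'$ exchanged. Thus $k_s$ equals a constant $k$ on each component of $O$. By~\eqref{eq:tilt}, $\rho(q_s)=\EVaR_{e^{-k}}(q_s)$ on that component; for $k=0$ both sides are the mean.

By continuity, this equality extends to the endpoints of the component. For an atomless $\tilde x$, $\E e^{-\beta(\tilde x-\essinf\tilde x)}\to0$ as $\beta\to\infty$, so $\EVaR_{e^{-k}}[\tilde x]>\essinf\tilde x$. The endpoints therefore lie in $O$, and $O$ is either empty or all of $[0,1]$.

Since $q_0$ and $q_1$ were arbitrary, either $\rho=\essinf$ on all smooth laws, or $\rho=\EVaR_{e^{-k}}$ on all smooth laws for a single $k$. Lemma~\ref{lem:regular}, applied to both measures, extends the equality to all laws. This completes the proof of Lemma~\ref{lem:variance}.\qed

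\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
(a) Use backward induction, taking either the average or the minimum over the successors of positive probability.

(b) For rational $\alpha$, hardness is Theorem~\ref{thm:sat}. For irrational $\alpha$, the oracle supplies the digits of $\alpha$. Fix a rational $p\in(0,\alpha)$ and let $\tilde x$ be $0$ with probability $p$ and $1$ otherwise. By~\eqref{eq:tilt}, $y:=\EVaR_\alpha[\tilde x]$ lies in $(0,1)$ and satisfies
\[
\ell=(1-y)\log\frac{1-y}{p}+y\log\frac{y}{1-p}.
\]
One query thus yields a rational $\alpha'$ with $|\alpha-\alpha'|\le2^{-j}$, in time polynomial in $j$. The supremum in~\eqref{eq:evar} can be restricted to $t\le R/\ell$, so on returns in $[-1,1]$ we have $|\EVaR_\alpha-\EVaR_{\alpha'}|=O(2^{-j})$. Apply Theorem~\ref{thm:sat} to $\alpha'$ with a sufficiently large $j=O(n+\log M)$.

For the upper bound, let $R$ bound the range of the returns, and let $F(t)$ be the optimal $\ERM_{1/t}$ value minus $\ell t$. Choose a rational $\tau\in[\delta/(8\ell),\delta/(4\ell)]$ and an integer $K\ge R/(\ell\tau)$, both of polynomial length. Since $\ERM_{1/t}$ is nondecreasing in $t$, the number $\max_{1\le k\le K}F(k\tau)$ is within $\delta/4$ of the optimal value.

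The recursion of Theorem~\ref{thm:erm} computes a rational $\hat F(k)$ within $\delta/4$ of $F(k\tau)$ in polynomial time. Indeed, each step is nonexpansive in the supremum norm. After the smallest outcome is factored out, the argument of each logarithm lies between the least positive probability in $\mathcal M$ and one, so polynomially many digits suffice. Whether some $k\le K$ has $\hat F(k)\ge y$ is an NP question, and binary search on $y$ finishes the computation.

(c) Fix the template and constants of Lemma~\ref{lem:variance}. Consider a subset-sum game with $2n$ pairs and target $T$. Let $S$ be $1+T$ plus the sum of all its numbers, and put
\[
\eta:=a/S,\qquad v:=2^{-n-2}\eta^2 .
\]
Let $L\ge N_0$ be the least positive integer for which $\tau:=2a/(2^L-1)$ satisfies $C\tau\le cv/2$. Then $L=O(n+\log S)$. Put $N:=L+2n+1$.

We define two layered MDPs with $N$ steps. In both, the agent chooses a reward $\pm a2^{k-1}/(2^L-1)$ in each step $k\le L$. It thereby selects an arbitrary \emph{offset} in $\mathcal G=\{-a,-a+\tau,\dots,a\}$.
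\begin{itemize}
\item In $\mathcal B_0$, all later rewards are zero.
\item In $\mathcal B_1$, step $L+1$ tosses a fair coin. On tails, this reward and all later ones are zero. On heads, the reward is $-\eta T$, and the game is played in the last $2n$ steps. Each selected number is paid after multiplication by $\eta$, and fair coins make the opponent's moves.
\end{itemize}
Both MDPs satisfy the hypothesis of Lemma~\ref{lem:embed}. Let $W_i:=\sup_\lambda\rho(\nu_\lambda)$, with $\lambda$ ranging over the return laws of $\mathcal B_i$. For $\mathcal B_0$, these are exactly the laws on $\mathcal G$.

If the agent has a winning strategy, it can make the rewards after the offset sum to zero in $\mathcal B_1$. Every law on $\mathcal G$ is then achievable, and $W_1\ge W_0$.

Suppose that it has none. Then each deterministic strategy loses against at least one of the opponent's $2^n$ move sequences. So each randomized strategy loses with probability at least $2^{-n}$. Fix any policy of $\mathcal B_1$ and condition on the offset. The remaining rewards sum to zero with probability at least $1/2$, and to a number of absolute value at least $\eta$ with probability at least $2^{-n-1}$. The conditional variance is half the expected squared difference of two independent copies, so it is at least $v$. Lemma~\ref{lem:variance} now gives
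\[
W_0\ge W_1+2^{-N-1}cv .
\]
This gap is $2^{-O(n+\log S)}$. By Lemma~\ref{lem:embed}, two queries to $\Opt(\rho)$ of polynomial length determine $W_0$ and $W_1$ to within one eighth of the gap. They decide the game, and Theorem~\ref{thm:game} completes the proof.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:eth}}

\begin{proof}
Consider a 3-CNF formula with $n$ variables and $M$ clauses. For EVaR, the reduction in part (b) uses precision $2^{-O(n+\log M)}$. For the other measures, the textbook reduction gives a subset-sum instance with $O(n+M)$ numbers of $O(n+M)$ bits. This is a subset-sum game in which the opponent's pairs are $(0,0)$, so the reduction in part (c) uses precision $2^{-O(n+M)}$. In both cases, the returns lie in an interval that depends only on $\rho$, and coherence lets us map it affinely into $[0,1]$. Algorithms with time $\delta^{-c}\poly(|\mathcal M|)$ for every $c>0$ would therefore contradict ETH.
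\end{proof}

\end{document}
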